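# The Depth of Latent Confounding in Relational Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In causal models for i.i.d. data, latent variables can be assumed to have no latent parents. Relational causal discovery has adopted the same convention. We show that there it is a real restriction, and we determine how long latent chains must be allowed to be. Models without latent chains obey an inequality that a chain of two binary attributes violates almost maximally on a single network. With continuous latent attributes, chains of length two reproduce every observational and interventional distribution. With finite-valued latent attributes, every additional layer adds new distributions, and saving one layer can require $\Omega(D/\log D)$ latent states on networks of degree $D$. For conditional independence structure, chains of bounded length suffice exactly when no skeleton contains a cycle, and chains can be dropped exactly when the data split into independent records.

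## 1 Introduction

A causal model with hidden variables is usually simplified before it is studied. Every latent variable can be made a root without changing the observed distributions [Evans, 2016]. If the observed variables are finite-valued, the latent ones can be taken finite-valued as well [Rosset et al., 2018]. Causal relations among hidden variables can therefore be ignored.

Negro et al. [2025] introduce latent relational causal models (LRCMs) and the discovery algorithm RelFCI. They assume that every parent and child of a latent variable is observed. They justify this by the i.i.d. theory and use it in their bound on the hop threshold. However, a relational model is a single template for all networks. Each of its ground graphs can be simplified, but the simplified graphs need not come from any template.

In this work we ask whether the assumption loses generality, and what should replace it if it does. We call the length of the longest chain of latent attributes the *latent depth*, so the assumption says that the depth is at most one. The depth needed depends on what must be preserved:

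- For distributions, depth two is necessary and sufficient (Theorems 1 and 2).
- For distributions with finite-valued latent attributes, no depth suffices, and the hierarchy is strict at every level (Theorem 3).
- For conditional independences, the depth needed is one, larger but finite, or unbounded, according to explicit conditions on the entity-relationship diagram (Theorem 4).

The lower bounds allow the competing model any hop threshold and any mechanisms. They also affect causal conclusions. We give a model in which $X$ has no effect on $Y$, although every depth-one model that fits it exactly predicts an almost maximal effect.

## 2 Related Work

Earlier work comes from two directions: reductions of latent structure, and models on networks.

Latent projection [Pearl, 2009] and exogenization [Evans, 2016] remove latent chains from ordinary DAGs. The closest failure of these reductions that we know of is quantum. Centeno and Wolfe [2024] separate quantum causal structures with and without a layer of intermediate latents, the obstruction being that quantum states cannot be copied. Our variables are classical, and the obstruction is the relational template. Renou et al. [2019] use Finner's inequality to constrain networks with independent sources. Our inequality rests on an analogue for permutations due to Carlen et al. [2006] and Barthe et al. [2011], whose semigroup argument we reproduce.

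Maier et al. [2013] define relational d-separation, and Lee and Honavar [2016] characterize Markov equivalence under path semantics. Both assume causal sufficiency. Ejaz and Bareinboim [2026] allow exogenous confounders and select parents by logical constraints. Our results concern the path-based language of LRCMs, not theirs. The idea behind Theorem 2, that identifiers let a node reconstruct its neighborhood, comes from distributed computing and graph neural networks [Loukas, 2020; Abboud et al., 2021]. Depth lower bounds such as those of Loukas use the fact that a layer communicates only with neighbors. A layer of an LRCM can read attributes at any distance, so Theorem 3 needs a different argument. To our knowledge, latent depth has not been studied for relational causal models.

## 3 Background

### 3.1 Skeletons and Relational Models

A *diagram* has finitely many entity and relationship classes. Each relationship class $R$ has two or more distinct participating entity classes $E$, each with cardinality ONE or MANY. A *skeleton* is a finite bipartite graph whose vertices, called *items*, are entities and relationship instances. An instance of $R$ is adjacent to exactly one entity of each participating class. Cardinality ONE means that an entity of class $E$ lies in at most one instance of $R$.

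As in Negro et al. [2025], the running example has entity classes USER ($U$) and POST ($P$) and a many-to-many relationship REACTS ($R$). We call it the *social diagram*.

A *relational path* $Q=[I_0,\dots,I_\ell]$ with $\ell$ hops is an alternating sequence of incident classes. It contains no triple $[E,R,E]$, and contains $[R,E,R]$ only if the cardinality is MANY. The *terminal set* $Q|_i$ of an item $i$ of class $I_0$ has two standard definitions.

- Under *bridge burning semantics* [Maier et al., 2013], $Q|_i=T_\ell$. Here $T_0=\{i\}$, and $T_t$ consists of the neighbors of $T_{t-1}$ of class $I_t$ that lie in no earlier $T_s$.
- Under *path semantics* [Lee and Honavar, 2016], $Q|_i$ consists of the ends of the simple paths from $i$ with class sequence $Q$.

All our results hold under both. In either case the definitions give:

- **(F1)** Every $j\in Q|_i$ ends a simple path from $i$ with class sequence $Q$.
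- **(F2)** If a shortest path from $i$ to $j$ has class sequence $Q$, then $j\in Q|_i$.

In a tree, therefore, $j\in Q|_i$ if and only if the path from $i$ to $j$ has class sequence $Q$.

An *LRCM* has finitely many attributes, each attached to a class and each observed or latent. It has finitely many dependencies $Q.V\to[I_0].W$. Its *hop threshold* is the largest number of hops in a dependency. On a skeleton, each dependency contributes the edges $j.V\to i.W$, for $j\in Q|_i$, to the *ground graph*.

### 3.2 Latent Projections

The *shadow* of a vertex in a DAG is the set of observed vertices it reaches by nontrivial directed paths with latent interior. The *latent projection* is a graph on the observed vertices. It has $a\to b$ if $b$ is in the shadow of $a$, and $a\leftrightarrow b$ if both are in the shadow of one latent vertex. It determines all d-separations among observed vertices [Pearl, 2009; Evans, 2016].

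Two vertices are d-connected given $\emptyset$ exactly when they have a common ancestor, where each vertex counts as its own ancestor.

### 3.3 Assumptions

- *Acyclicity.* The graph on attributes with an edge $V\to W$ for each dependency is acyclic.
- *Shared mechanisms.* Each $i.W$ is a measurable function of independent uniform noise $\xi_{i,W}$ and of one multiset $\{j.V:j\in Q|_i\}$ for each dependency into $W$. The function depends only on $W$. Ranges are standard Borel spaces.

We do not assume faithfulness.

## 4 Latent Depth in Relational Causal Models

We define latent depth, show that depth one is not enough, give a normal form, and then determine its limits. Complete proofs are in Appendix A.

### 4.1 Latent Depth

**Definition 1 (Latent depth).** The depth of an LRCM is the largest number of attributes on a directed path consisting only of latent attributes.

Depth one allows both latent roots and latent mediators between observed attributes.

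**Definition 2 (Equivalence).** Consider two LRCMs with the same diagram and observed attributes. They are *Markov equivalent* if on every skeleton they have the same d-separations among observed vertices. They are *observationally equivalent* if on every skeleton they have the same observed distribution. They are *interventionally equivalent* if this remains true when any observed vertices are set to constants.

### 4.2 An Inequality for Depth One

An item $u$ *separates* two items if some terminal set $Q|_u$ contains exactly one of them. Let $H$ denote binary entropy.

**Theorem 1.** *Suppose the automorphisms of a skeleton act transitively on the $n$ items of a class $I$. Suppose that any two items of the same class are separated by at most $c\ge1$ items of class $I$. Consider an LRCM of depth at most one with a binary observed attribute $Y$ on $I$. Set each other observed attribute, if there is any, to a single value on all its instances. Then for every pattern $y\in\{0,1\}^n$ with $m$ ones,*
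$$\Pr(Y=y)\le 2^{-nH(m/n)/c}.$$

Every item may read every latent value in the network, and still no balanced pattern can be made likely.

For even $n\ge4$, let $\sigma_n$ be the following skeleton of the social diagram. Its users form two communities $A$ and $B$ of size $n/2$, and every post has exactly two users. Two users share two posts if they are in the same community, and one post otherwise.

**Lemma 1.** *The skeleton $\sigma_n$ satisfies the hypotheses of Theorem 1 with $I=U$ and $c=4$.*

**Counterexample.** Give each user a latent fair bit $Z$. Give each post a latent bit $T$, the parity of its users' bits. Let user $u$ compute
$$s_1=2\,u.Z+\sum_{p\in[U,R,P]|_u}(p.T\oplus u.Z),\qquad s_2=u.Z+\sum_{v\in[U,R,P,R,U]|_u}v.Z,$$
and set the observed attribute $u.Y$ to $1$ if $2s_1>3s_2$ and to $0$ otherwise. This model $\mathcal M^*$ has depth two.

On $\sigma_n$ we have $s_1=2a+b$ and $s_2=a+b$, where $a$ and $b$ count the ones in $u$'s community and in the other community. So $u.Y=1$ exactly when $a>b$. Call $Y$ *polarized* if it is the indicator of $A$ or of $B$. This happens with probability $1-\binom{n}{n/2}2^{-n}\ge1-n^{-1/2}$. At depth one, Theorem 1 bounds this probability by $2^{1-n/4}$.

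**Corollary 1.**

*(a) On $\sigma_n$, every model of depth at most one with sole observed attribute $Y$ is at total variation distance at least $1-n^{-1/2}-2^{1-n/4}$ from $\mathcal M^*$.*

*(b) Add to $\mathcal M^*$ an observed copy $X$ of $Z$ that has no children. The result is observationally equivalent to a depth-one model. Every such model predicts that setting $X\equiv0$ on $\sigma_n$ makes the probability of polarization at most $2^{1-n/4}$, although it truly remains at least $1-n^{-1/2}$.*

*Proof.* For the equivalent model in (b), make $X$ a root and use it in place of $Z$. Everything else follows from the two probabilities above. ∎

Nothing like (b) can happen for i.i.d. data, where one latent root explains any distribution with no causal effects among the observed variables.

### 4.3 A Normal Form of Depth Two

The following construction applies to any LRCM $\mathcal M$ of depth $k$ and hop threshold $h$.

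**Algorithm 1 (Normal form).**

1. Keep only the observed attributes, and fix a topological order of $\mathcal M$.
2. On each class, add a latent root $\mathrm{Id}$. At item $i$ it holds a uniform name in $[0,1]$ and the noise variables $\xi_{i,V}$ of $\mathcal M$.
3. On each relationship class, add a latent $\mathrm{Link}$ that records the $\mathrm{Id}$ of the instance and of its participants.
4. For each observed $V$, add a latent $\mathrm{Tag}_V$ that records the pair $(i.\mathrm{Id},i.V)$.
5. Give each observed $W$ all available parents $Q.\mathrm{Id}$, $Q.\mathrm{Link}$ and $Q.\mathrm{Tag}_V$, where $Q$ has at most $(k+1)h$ hops and $V$ precedes $W$.
6. Let $W$ reconstruct its neighborhood and evaluate the mechanisms of $\mathcal M$ on it.

**Theorem 2.** *Over any diagram, Algorithm 1 returns an interventionally equivalent LRCM of depth at most two and hop threshold at most $(k+1)h$.*

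By Corollary 1(a), two cannot be replaced by one. The normal form uses continuous attributes and does not preserve d-separations. The next two subsections show that neither drawback can be avoided in general.

### 4.4 Finite-Valued Latent Attributes

Let $g(s)=0$ if $3\mid s$, and $g(s)=1$ otherwise. For $k\ge1$, define $\mathcal M_k$ on the social diagram as follows. An observed attribute $X$ equals $1$ on every reaction. Binary attributes $L_1,\dots,L_{k+1}$ alternate between the entity classes, ending on USER:
$$v.L_1=g\Big(\sum_{r\ni v}r.X-1\Big),\qquad v.L_j=g\Big(\sum_{v'\sim v}v'.L_{j-1}\Big).$$
Here $v'\sim v$ means that a reaction joins the two entities. The attribute $Y=L_{k+1}$ is observed and $L_1,\dots,L_k$ are latent. The model has depth $k$ and hop threshold two.

The *size* of a model is the sum of the range sizes of its latent attributes. A model *tracks $\mathcal M_k$ up to degree $D$* if
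$$\Pr(X\equiv1\text{ and }u.Y\text{ has its value in }\mathcal M_k)\ge 2/3$$
for every user $u$ of every skeleton with at most $D$ reactions per entity.

**Theorem 3.** *Fix $k\ge1$ and let $D\to\infty$.*

*(a) Every model of depth less than $k$ that tracks $\mathcal M_k$ up to degree $D$ has size $\Omega(D/\log D)$. In particular, no finite-valued model of depth less than $k$ is observationally equivalent to $\mathcal M_k$.*

*(b) Some model of depth two and size $D^{O(k)}$ tracks $\mathcal M_k$ up to degree $D$.*

For $k\ge3$, the cost of saving a single layer is therefore polynomial in the degree. At polynomial cost one can also save all but two layers.

### 4.5 Markov Equivalence

Constraint-based discovery relies on d-separations. For a diagram, let $\kappa$ be the least $k\ge1$ such that every LRCM over it is Markov equivalent to one of depth at most $k$. Put $\kappa=\infty$ if there is no such $k$.

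**Theorem 4.**

*(a) $\kappa=1$ if and only if no entity can lie in two relationship instances.*

*(b) $\kappa<\infty$ if and only if no skeleton contains a cycle.*

*(c) On the social diagram, for every $k\ge1$, some model of depth $k$ is not Markov equivalent to any model of smaller depth, even on tree skeletons. It has a linear Gaussian parameterization for which every observationally equivalent model of smaller depth is unfaithful on some tree.*

In case (a), every connected component of a skeleton is a single record. So for independence structure, excluding latent chains is harmless only when the data are not relational in any essential way.

## 5 Conclusion

Excluding latent chains from relational models is a testable assumption that can change causal conclusions. Depth two is the correct replacement for distributions. On the social diagram, no bounded depth is correct once finite ranges or faithfulness are required. These results do not contradict guarantees proved under the assumption, but such guarantees cannot be extended to all LRCMs by first normalizing the model.

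The exact exponent in Theorem 3 remains open. So does the analogue of Theorem 4 for the coarser independence statements between relational variables that hold on all skeletons at once.

## Appendix A: Proofs

### A.1 The Inequality

**Proof of Theorem 1.** Let $\zeta(i)$ list the values at item $i$ of the latent attributes that are parents of $Y$. If $i$ has class $I$, include $\xi_{i,Y}$ as well. The parents of those latent attributes are observed and differ from $Y$, so they are constant. Hence the $\zeta(i)$ are independent, and their laws are constant on the orbits of the automorphism group $\Gamma$.

Write $u.Y=F_u(\zeta)$. Because mechanisms are shared and read multisets:

- $F_u(\zeta\circ\gamma)=F_{\gamma u}(\zeta)$ for $\gamma\in\Gamma$;
- $F_u(\zeta\circ\tau)=F_u(\zeta)$ if $\tau$ transposes two items of one class that $u$ does not separate.

Let $G\supseteq\Gamma$ be the group of all permutations that preserve each orbit, and let $\pi$ be uniform on $G$. Then $\zeta\circ\pi$ has the law of $\zeta$. It therefore suffices to prove the bound over $\pi$ for each fixed $\zeta$.

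By the first property, $p=\Pr_\pi(F_u(\zeta\circ\pi)=1)$ does not depend on $u$. Put $f_u(\pi)=\mathbf 1[F_u(\zeta\circ\pi)=y_u]$. We claim that
$$\mathbb E\prod_u f_u^{1/c}\le\prod_u(\mathbb E f_u)^{1/c}.\tag{1}$$
The left side is the probability of $y$. The right side is $(p^m(1-p)^{n-m})^{1/c}\le2^{-nH(m/n)/c}$. So (1) proves the theorem.

We prove (1) following Barthe et al. [2011]. Let $\mathcal Lf(\pi)=\sum_\tau(f(\pi\tau)-f(\pi))$, summed over the transpositions in $G$. These generate $G$ and are closed under conjugation, so $\mathcal L$ commutes with right translations. For $\varepsilon>0$, the positive function $f_{u,t}=e^{t\mathcal L}(f_u+\varepsilon)$ is therefore right-invariant under every $\tau$ whose pair $u$ does not separate.

For each $\tau$, at most $c$ of the ratios $f_{u,t}(\pi\tau)/f_{u,t}(\pi)$ differ from $1$. Put $\Phi_t=\prod_uf_{u,t}^{1/c}$. The AM–GM inequality for $c$ numbers gives
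$$\partial_t\Phi_t(\pi)=\Phi_t(\pi)\sum_\tau\frac1c\sum_u\Big(\frac{f_{u,t}(\pi\tau)}{f_{u,t}(\pi)}-1\Big)\ge\Phi_t(\pi)\sum_\tau\Big(\frac{\Phi_t(\pi\tau)}{\Phi_t(\pi)}-1\Big)=\mathcal L\Phi_t(\pi).$$
Since $\mathbb E\mathcal L\Phi_t=0$, the mean $\mathbb E\Phi_t$ is nondecreasing. It tends to $\prod_u(\mathbb Ef_u+\varepsilon)^{1/c}$. Letting $\varepsilon\to0$ gives (1). ∎

**Proof of Lemma 1.** Permuting users within communities and exchanging the communities gives transitivity.

Call an item *near* $u$ if it is $u$, one of $u$'s posts, or a reaction to such a post. Call it *far* otherwise. Each item is near at most two users. It suffices to show that $u$ does not separate two far items of the same class. There is exactly one relational path from $U$ with each number of hops.

Under bridge burning, (F2) and the disjointness of the sets $T_t$ show that the terminal sets are the spheres around $u$. Far users, reactions and posts lie at distances $4$, $5$ and $6$, respectively.

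Under path semantics, let $p$ be a far post with users $v$ and $w$. For each $1\le j\le n-1$ there is a simple path from $u$ to $v$ with $4j$ hops that avoids $p$. Indeed, any two users share a post, and since $n\ge4$ we can choose the user before $v$ to differ from $w$.

It follows that, for all these $j$, every far user is reached with $4j$ hops, every far post with $4j+2$ hops, and every far reaction with $4j+1$ and $4j+3$ hops. No other lengths are possible. So far items of one class lie in the same terminal sets. ∎

### A.2 The Normal Form

**Proof of Theorem 2.** The new model is acyclic. Its only edges between latent attributes are $\mathrm{Id}\to\mathrm{Link}$ and $\mathrm{Id}\to\mathrm{Tag}_V$, so its depth is at most two.

Almost surely all names are distinct. By (F1) and (F2), the terminal sets in step 5 cover exactly the ball of radius $(k+1)h$ around $i$. The values of $\mathrm{Id}$ give its items, their classes and their noise, and the zero-hop path identifies $i$. The values of $\mathrm{Link}$ give the induced subgraph. The values of $\mathrm{Tag}_V$ attach the earlier observed values to the correct items.

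In $\mathcal M$, evaluate $i.W$ by recursively expanding latent parents and stopping at observed ones. At most $k$ latent vertices occur in a row, so terminal sets are needed only at items within distance $kh$ of $i$. Each is determined by the ball of radius $h$ around its base. All observed attributes encountered precede $W$.

The new mechanism thus has everything needed for this evaluation. Couple the two models through the noise. Induction along the order of the observed attributes shows that they agree almost surely. The same induction works under any intervention, because $\mathrm{Tag}_V$ copies the imposed values. ∎

### A.3 The Finite-Valued Hierarchy

We first prove a lower bound for an abstract protocol. It uses the rectangle and discrepancy methods of communication complexity [Kushilevitz and Nisan, 1997].

Consider a rooted tree whose leaves all have height $0$ and whose internal nodes have $\Delta$ or $\Delta+1$ children. The leaves hold independent fair bits. Let $f$ be the bit at a leaf. At an internal node, let $f(v)$ be $g$ applied to the sum of $f$ over the children.

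In a *protocol of width $w$*, each node $v$ emits a vector $a_t(v)\in\{0,1\}^w$ in each round $t\ge0$. The *summary* $S_t(v)$ is the sum of $a_t$ over the subtree of $v$. We write $S_{<t}=(S_0,\dots,S_{t-1})$. The rules are as follows.

- In round $0$, a leaf emits a function of its bit, and an internal node emits a constant.
- In round $t\ge1$, node $v$ emits a function of $S_{<t}$ at $v$ and at its ancestors.

These functions may depend on $v$ and $t$, and we take them to be defined on all integer vectors.

Fix $d$. Put $\omega=e^{2\pi \mathrm i/3}$, $e(x)=e^{2\pi \mathrm ix}$, and
$$N=(\Delta+2)^d,\qquad K=(N+1)^{2wd},\qquad\delta=(2/3)^{\lfloor\Delta/2\rfloor},\qquad\eta=1/200.$$
A tree of height at most $d$ has at most $N$ nodes.

**Lemma 2.** *Suppose $K\delta\le\eta$. For every protocol of width $w$ on a tree of height $j\le d$ with root $v$:*

*(i) $|\mathbb E[\omega^{bf(v)}e(\theta\cdot S_{<j}(v))]|\le2/3$ for $b=1,2$ and all real vectors $\theta$;*

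*(ii) if $j\ge1$ and the event $\mathcal E$ is determined by $S_{<j-1}(v)$, then $|\Pr(\mathcal E,f(v)=0)-\Pr(\mathcal E)/3|\le\eta$.*

*Proof.* We use induction on $j$. For $j=0$, the quantity in (i) is $|1+\omega^b|/2=1/2$.

Let $j\ge1$. Split the children of $v$ into sets $I$ and $J$, each of size at least $\lfloor\Delta/2\rfloor$. Let $s_I$ and $s_J$ be the sums of $f$ over these sets. A *cell* is the event that the sums of $S_{<j-1}$ over $I$ and over $J$ take given values $\alpha$ and $\beta$. There are at most $K$ cells.

*Each cell is a product event.* Define $z=(z_0,\dots,z_{j-2})$ recursively by $z_t=\alpha_t+\beta_t+a_t(v)$, evaluating $a_t(v)$ on $z_0,\dots,z_{t-1}$. Run each child subtree on its own through round $j-1$, with $z$ substituted for the summaries of $v$. These are protocols of height $j-1$ on disjoint sets of bits. Denote their summaries by $S^z$.

Let $E_I$ be the event $\sum_{i\in I}S^z_{<j-1}(i)=\alpha$, and define $E_J$ likewise. Suppose that either the cell or $E_I\cap E_J$ occurs. If the true and substituted runs agree through round $t\le j-2$, then $S_s(v)=z_s$ for all $s\le t$, so they also agree in round $t+1$. They always agree in round $0$.

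Hence the cell equals $E_I\cap E_J$, an intersection of independent events. On it, $S_{<j-1}(v)=z$ and the runs agree through round $j-1$.

*The sums are nearly uniform modulo 3.* By Fourier inversion, independence of the subtrees, and (i) at height $j-1$,
$$|\mathbb E[\omega^{bs_I}\mathbf 1_{E_I}]|\le\int_{[0,1]^{w(j-1)}}\prod_{i\in I}\big|\mathbb E[\omega^{bf(i)}e(\theta\cdot S^z_{<j-1}(i))]\big|\,d\theta\le\delta.\tag{2}$$
The same holds for $J$.

*Proof of (ii).* We have $\mathbf 1[f(v)=0]=\frac13\sum_{b=0}^2\omega^{b(s_I+s_J)}$. By (2), the error on each cell is at most $\delta^2$. The event $\mathcal E$ is a union of cells, so the total error is at most $K\delta^2\le\eta$.

*Proof of (i).* On a cell, the emissions of $v$ through round $j-1$ are constant. So $e(\theta\cdot S_{<j}(v))=\varphi_I\varphi_J$ there, where $\varphi_I$ and $\varphi_J$ have modulus one and depend only on the bits below $I$ and $J$, respectively.

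For $a\in\mathbb Z_3$, put $\Psi_I(a)=\mathbb E[\varphi_I\mathbf 1_{E_I}\mathbf 1_{s_I\equiv a}]$, and define $\Psi_J$ likewise. By (2), $|\Psi_I(a)|\le\Pr(E_I)/3+\delta$. Since $g(s)\equiv s^2\pmod3$, the cell contributes
$$\sum_{a,a'}\omega^{b(a+a')^2}\Psi_I(a)\Psi_J(a').$$
The matrix $(\omega^{b(a+a')^2})$ has orthogonal rows and operator norm $\sqrt3$. The contribution therefore has modulus at most
$$3\sqrt3\Big(\frac{\Pr(E_I)}3+\delta\Big)\Big(\frac{\Pr(E_J)}3+\delta\Big)\le\frac{\Pr(E_I\cap E_J)}{\sqrt3}+9\delta.$$
Summing over cells gives $1/\sqrt3+9\eta<2/3$. ∎

**Proof of Theorem 3(a).** Let $d=k+1$, and let $\Delta$ be the largest multiple of $3$ below $D$. Take a tree of height $d$ whose root has $\Delta+1$ children and whose other internal nodes have $\Delta$. Regard its levels as users and posts alternately, with a user at the root, and regard its edges as reactions. For leaf bits $x$, obtain a skeleton $\sigma_x$ by deleting each leaf with bit $0$ together with its reaction.

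*The value of $\mathcal M_k$.* On $\sigma_x$, the attribute $L_j$ equals $f$ at height $j$ and vanishes wherever it is defined at greater heights. For $j=1$ this holds because nodes above height $1$ have degree $\Delta+1$. For larger $j$ it follows by induction, because the parent of a node of height $j$ contributes zero. So $Y=f$ at the root.

*A competing model is a protocol.* Let $\mathcal M'$ have depth less than $k$ and size $q$, and suppose it tracks $\mathcal M_k$. Intervene to set $X\equiv1$, and let $\widehat Y$ be the resulting value at the root. The intervention changes nothing on the event $X\equiv1$. Hence $\Pr(\widehat Y=f)\ge2/3$ for every $x$.

Fix the noise at every item of the full tree. Discard the dependencies into $X$, and then the latent attributes that are not ancestors of $Y$. Give $X$ rank $0$. The rank of a latent attribute is the number of attributes on the longest latent chain ending at it. Ranks are at most $d-2$, and parents of latent attributes have smaller rank.

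Let each node own its entity and the reaction to its parent. In round $t$ it emits the indicators of the triples (its height, attribute, value) for the rank-$t$ attributes on the items it owns. Deleted leaves emit zero. This requires width $w=(d+1)(q+1)$.

Consider an item owned by $v$ and an item owned by $v'$. The class sequence of the path between them is determined by their classes and by the heights of $v$, $v'$ and their lowest common ancestor $a$. The total round-$t$ emission of the nodes $v'$ with a given $a$ is $S_t(v)$ if $a=v$. Otherwise it is $S_t(a)-S_t(a^-)$, where $a^-$ is the child of $a$ toward $v$.

So every multiset that a mechanism reads, along a path of any length, is a function of the earlier summaries at $v$ and its ancestors. A leaf learns from $S_0$ whether it is present. We therefore have a protocol, and $\widehat Y$ is determined by $S_{<d-1}$ at the root.

*Conclusion.* Suppose $K\delta\le\eta$. Apply Lemma 2(ii) to the event $\widehat Y=0$ and average over the noise:
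$$2\Pr(\widehat Y=0,f=0)-\Pr(\widehat Y=0,f=1)\le3\eta.$$
The lemma also gives $p_0:=\Pr(f=0)\ge1/3-\eta$. By tracking, the left side is at least
$$\tfrac43p_0-\tfrac13(1-p_0)\ge\tfrac29-\tfrac53\eta>3\eta,$$
a contradiction. Hence $K\delta>\eta$, that is,
$$2d(d+1)(q+1)\ln\big((\Delta+2)^d+1\big)>\lfloor\Delta/2\rfloor\ln\tfrac32-\ln200.$$
This gives $q=\Omega(D/\log D)$. An observationally equivalent model tracks $\mathcal M_k$ for all $D$, so it cannot have finite size. ∎

**Proof of Theorem 3(b).** At most $n=(D+1)^{k+1}$ entities lie within $k+1$ reactions of a user $u$. Give each entity a latent label, uniform on $2n^2$ values. Let each reaction carry a latent attribute recording its two labels, and put $X\equiv1$.

Let $u.Y$ read its own label and all records within $2k+1$ hops. With probability at least $3/4$, the entities involved have distinct labels. Then $u$ can reconstruct the entities within $k$ reactions of it and all their reactions, and these determine its value in $\mathcal M_k$. The size is $4n^2+4n^4$. ∎

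### A.4 Markov Equivalence

**Proof of Theorem 4(a).** Suppose no entity can lie in two instances. Every component of a skeleton is then an isolated entity or a *block*, meaning one relationship instance with its participants. Each class occurs in at most one kind of block, and at most once in it.

For each edge of the latent projection on an isolated entity, introduce a zero-hop dependency if the edge is directed, and a latent root on that class if it is bidirected. These edges are also present in the projection on a block. For each edge of the projection on a block, introduce a latent mediator or a latent root on the relationship class. The new model has depth at most one and the same projections.

Conversely, suppose an entity $e$ of class $E$ can lie in distinct instances $r_1,r_2$ of classes $R_1,R_2$. Complete them with distinct new participants to form a tree. Take observed $X,Y$, latent $L_1,L_2$, and the dependencies
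$$[R_1,E].X\to[R_1].L_1,\qquad[R_2,E,R_1].L_1\to[R_2].L_2,\qquad[E,R_2].L_2\to[E].Y.$$
The only observed vertices are $e.X$ and $e.Y$. They are d-connected, and they become d-separated if either branch of the tree is deleted.

In a model of depth at most one, a d-connecting path between them has at most one interior vertex. That path survives the deletion of one of the two branches. So the models are not Markov equivalent. ∎

**Proof of Theorem 4(b), when some skeleton has a cycle.** We use covering graphs, as in Angluin [1980]. Let $\sigma$ have a cycle and $s$ items. Given $k$, put $m=(2k+1)s$. Walk repeatedly around the cycle to obtain $r_0,e_1,r_1,\dots,e_m,r_m$, with classes $R_j$ and $E_j$. Define $\mathcal M$ by
$$[R_j,E_j,R_{j-1}].V_{j-1}\to[R_j].V_j\qquad(1\le j\le m),$$
with only $V_0$ and $V_m$ observed.

On $\sigma$, the vertex $r_0.V_0$ is an ancestor of $r_m.V_m$. On a tree, if $i.V_0$ and $j.V_m$ have a common ancestor, then the first is an ancestor of the second, because $V_0$ is a root. The directed path traces a walk with $2m$ hops. This walk does not backtrack at an entity, by (F1), or at a relationship instance, because $E_j\ne E_{j+1}$. So $i$ and $j$ are at distance $2m$.

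Suppose $\mathcal M'$ is Markov equivalent to $\mathcal M$ and has depth at most $k$. Then $r_0.V_0$ and $r_m.V_m$ have a common ancestor in its ground graph on $\sigma$. Since there are two observed attributes, each of the two directed paths has at most $2k+1$ edges. By (F1), each edge is witnessed by a simple path with fewer than $s$ hops.

Lift these paths consecutively to the universal cover of $\sigma$, and add the participants of every instance used. The result is a finite tree skeleton. On it, $\mathcal M'$ gives a common ancestor to some $i.V_0$ and $j.V_m$ at distance less than $(4k+2)s=2m$. This contradicts equivalence, so $\kappa=\infty$. ∎

**Proof of Theorem 4(b), when every skeleton is a forest.**

*Relational paths have bounded length.* Otherwise some path contains a consecutive pair $[R,E]$ twice. Take the segment from the first of these occurrences of $R$ up to, but excluding, the second. Repeat it three times and close it into a cycle of distinct items. Every consecutive triple of classes occurs in the path. Adding new participants therefore gives a skeleton with a cycle, a contradiction. In particular, components of skeletons have bounded diameter.

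*Words define finitely many relations.* A *word* is a composable sequence $(Q_1,\dots,Q_m)$ of relational paths. Its *relation* consists of its two end classes and, on each skeleton, the pairs $(i_0,i_m)$ for which there are items $i_a\in Q_a|_{i_{a-1}}$. On a forest, $(i,j)$ is such a pair exactly when some walk from $i$ to $j$ has the concatenated class sequence and backtracks only at junctions of the word.

Root the component at $i$ and mark $j$. Suppose an item has four isomorphic child subtrees that avoid $j$. This item is an entity, so deleting one of the subtrees leaves a skeleton. Each excursion of a walk into the deleted subtree can be moved, one at a time, to one of the other three. We choose a copy that the walk neither has just left nor enters next, so no new backtracking arises. The deletion thus preserves membership of $(i,j)$ for every word.

By induction on the bounded height, only finitely many marked trees admit no such deletion. A relation is determined by its values on these trees. So there are only finitely many relations, say $n_0$, a number that depends only on the diagram.

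*Shortening.* Suppose two proper nonempty prefixes of a word have the same relation. Delete the part between their ends, and repeat. We obtain a word of length at most $n_0+1$ with the same relation. Each of its proper nonempty prefixes has the relation of a proper nonempty prefix of the original.

A *route* in $\mathcal M$ is a sequence of dependencies $V_0\leftarrow V_1\leftarrow\dots\leftarrow V_m$, with $m\ge1$, $V_0$ observed and $V_1,\dots,V_{m-1}$ latent. Build $\mathcal M'$ by keeping all attributes and removing all dependencies. Then, for each route, connect $V_m$ to $V_0$ along the shortened word, through new latent attributes private to that route.

The model $\mathcal M'$ is acyclic and has depth at most $n_0+1$. Every old vertex keeps its shadow. By the prefix property, the shadow of a new latent vertex is contained in the shadow of an old latent vertex on the same item. The latent projections agree, so $\kappa\le n_0+1$. ∎

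**Proof of Theorem 4(c).** Measure distance between entities by the number of reactions, and put $\lambda=4k+2$. Take user attributes $L_1\to\dots\to L_k\to Y$, with only $Y$ observed. Let every dependency use the path of $2(\lambda+2)$ hops.

Build a path of entities, the *spine*, through posts $p_0,\dots,p_{2k}$ spaced $\lambda$ apart. Attach a new user $u_j$ to each $p_j$. Then $u_k.L_1$ is a common ancestor of $u_0.Y$ and $u_{2k}.Y$.

Any common ancestor gives a sequence of users from $u_0$ to $u_{2k}$ with at most $2k$ steps, each of distance $\lambda+2$. A step moves the nearest spine position by $\lambda$ plus the number of its ends that lie on the spine. The total displacement is $2k\lambda$, which exceeds $(2k-1)(\lambda+2)$. So there are exactly $2k$ steps, each moving forward by exactly $\lambda$, and the sequence is $u_0,\dots,u_{2k}$. Deleting any of the $2k-1$ inner users $u_j$, with its reaction, therefore d-separates $u_0.Y$ and $u_{2k}.Y$.

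Now take a model of depth less than $k$ in which these two vertices have a common ancestor on the full tree. As $Y$ is the only observed attribute, all other vertices on the two directed paths are latent. There are at most $2k-2$ of them. So for some inner $u_j$, neither $u_j$ nor its reaction carries one. The common ancestor survives the deletion of $u_j$, and the models are not Markov equivalent.

Finally, let each vertex of the depth-$k$ model be the sum of its parents plus standard Gaussian noise. Then $u_0.Y$ and $u_{2k}.Y$ are positively correlated on the full tree and independent after any of the deletions. An observationally equivalent model must give them a common ancestor on the full tree. If its depth is less than $k$, it keeps one after some deletion, and it is unfaithful there. ∎
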